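# Spectral clustering coefficients of geometric networks: a continuum limit with critical exponent $p=-3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arrigo, Higham and Tudisco defined mutually reinforcing versions of the Watts–Strogatz and local closure coefficients, using a nonlinear eigenproblem built from a power mean with exponent $p$. We ask what these coefficients measure when clustering has a geometric origin. We sample $n$ nodes from a smooth positive density on a closed connected Riemannian manifold of dimension $m\ge2$, and join pairs at geodesic distance at most $r$, where $r\to0$ and $nr^{m+2}/\log n\to\infty$. The static coefficients then tend to a constant. We prove that, for every fixed real $p$, the spectral coefficients converge uniformly to a deterministic profile, at an explicit rate. For $p\ne-3$ this profile is the power $4/(p+3)$ of the ground state of a Schrödinger operator whose potential involves the scalar curvature and the density. For $p=-3$, in every dimension, its logarithm solves a Poisson equation. Under uniform sampling, one value of $p$ recovers Perelman's $\lambda$-functional, and on a two-dimensional torus $p=-3$ recovers the uniformizing flat metric. For $p\ge0$, the sampling condition for our eigenvalue expansion is optimal up to the logarithm.

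**AMS subject classifications.** 05C82, 05C80, 15A69, 47H07, 58J50

**Keywords.** Clustering coefficient, Higher order network analysis, Perron–Frobenius theory, Random geometric graph, Continuum limit, Scalar curvature.

## 1 Introduction and motivation

Proximity is one of the simplest explanations for the abundance of triangles in a network: two nodes that are close to a third are likely to be close to each other. The Watts–Strogatz coefficient [15] detects this effect, but it does little to distinguish the nodes of a geometric network. Away from any boundary, its limiting value depends only on the dimension.

Arrigo, Higham and Tudisco [3] introduced a *spectral* clustering coefficient, in which each triangle at a node is weighted by a power mean of the scores of its other two nodes. They observed on real data that the spectral and static coefficients can be correlated. This raises a basic question. *On a geometric network, where the static coefficient is asymptotically constant, what does the spectral coefficient measure, and what is the role of the exponent $p$?*

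We answer this for random geometric graphs on closed manifolds with connection radius $r\to0$ and $nr^{m+2}\gg\log n$. Curvature and variations in density perturb the static coefficient by an amount of order $r^2$. Mutual reinforcement accumulates this perturbation over about $r^{-2}$ steps and turns it into an effect of order one. The logarithm of the spectral coefficient converges to the solution of an explicit elliptic equation; see Theorem 4.1. The exponent enters this equation only through the factor $(p+3)/4$.

The theorem covers a range of $r$ in which the sampling noise in the static coefficient is much larger than the geometric signal. In that range, provided the limiting profile has level sets of measure zero, the static ranking of two nodes is asymptotically a coin toss, while the spectral ranking converges; see Proposition 5.1.

Section 2 recalls the measures and reviews earlier work. Section 3 introduces the continuum problem and its special cases. The main theorem is stated and proved in section 4. Section 5 gives an explicit example, compares the static and spectral measures, and examines the sampling condition. Section 6 lists some open problems.

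## 2 Background and related work

### 2.1 Notation

Let $\mathcal X$ be a smooth, compact, connected Riemannian manifold without boundary, of dimension $m\ge2$ and with scalar curvature $R$. Let $\nu$ be a probability measure on $\mathcal X$ with smooth density $\rho>0$. We draw $X_1,\dots,X_n$ independently from $\nu$, and join distinct nodes $i,j$ when $\operatorname{dist}(X_i,X_j)\le r$.

Write $A$ for the adjacency matrix and $d_i$ for the degrees, and put
$$\tau_{ijk}=A_{ij}A_{jk}A_{ki},\qquad t_i=\sum_{j,k}\tau_{ijk},\qquad K=nr^m,\qquad \varepsilon=\sqrt{\log n/K}.$$
We always assume that $r\to0$ and $\varepsilon\to0$. "With high probability" (whp) means with probability tending to one. The positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on $n$ or on the node.

### 2.2 Spectral clustering coefficients

Let $\mu_p(a,b)=((a^p+b^p)/2)^{1/p}$, with $\mu_0(a,b)=\sqrt{ab}$, extended continuously to $a,b\ge0$. Following [3, Definition 3.2], a spectral clustering coefficient is a nonzero solution $\mathbf x\ge0$ of
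$$T_p(\mathbf x)=\lambda\mathbf x,\qquad T_p(\mathbf x)_i=\frac1{N_i}\sum_{j,k}\tau_{ijk}\,\mu_p(x_j,x_k).\tag{2.1}$$
We treat both of the named normalizations in that definition:

- **(WS)** $N_i=d_i(d_i-1)$, which gives the spectral Watts–Strogatz coefficient;
- **(LC)** $N_i=\sum_jA_{ij}(d_j-1)$, which gives the spectral version of the local closure coefficient [16].

The static coefficient is $c_i=t_i/N_i$. The transitivity $\widehat C=\sum_it_i/\sum_iN_i$ is the same in both cases.

The map $T_p$ is order preserving and homogeneous. The existence proof in [3] uses the fact that $\mu_p(a,1)\to\infty$ as $a\to\infty$. This holds only for $p\ge0$, so we prove existence and uniqueness directly for our graphs.

### 2.3 Geometric networks

The limiting static clustering coefficient in flat space was computed by Dall and Christensen [6]. Continuum limits of coreness and the H-index are studied in [1]. Curvature has been recovered from samples through ball volumes [11] and through optimal transport [12].

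The closest geometric result is due to Hayashi, Nomoto and Suzuki [10]. They show that a contrast between the total numbers of paths and triangles identifies the number
$$\mathcal G=\int\rho|\nabla\rho|^2+\frac16\int\rho^3R.\tag{2.2}$$
On a uniformly sampled surface, this gives an estimator of the Euler characteristic. The number $\mathcal G$ reappears below in the eigenvalue at the single exponent $p=-3$. We obtain the eigenvalue for every $p$, together with the eigenvector at every node.

For the ordinary graph Laplacian, Calder, García Trillos and Lewicka [5] prove uniform convergence of eigenvectors at rate $O(r)$ when $nr^{m+4}\gtrsim\log n$. Armstrong and Venkatraman [2] treat much sparser graphs in Euclidean domains by homogenization. Problem (2.1) is nonlinear, and it contains a random potential which, on the scale of the Laplacian, has size $r^{-2}K^{-1/2}$. This diverges when $nr^{m+4}\to0$. We know of no earlier continuum limit for (2.1), even in the linear case $p=1$.

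Our proof uses several established ideas. These are Collatz–Wielandt bounds [13], perturbed test functions [9], interpolation from a graph to the manifold [4], and Nash's method for Markov chains [8].

## 3 General continuum model

### 3.1 Specifying the potential

Let $B$ be the closed unit ball in $\mathbb R^m$, and let $\Omega=\{(u,v):u,v,u-v\in B\}$. Define
$$c_*=\frac{|\Omega|}{|B|^2},\qquad \sigma=\frac1{|\Omega|}\int_\Omega u_1^2\,du\,dv,\qquad \gamma=\frac1{(m+2)\sigma},\qquad \beta=\frac{4\gamma-3}6 .$$
The mean of $u_1^2$ over $B$ is $1/(m+2)$, and the lens volume $|B\cap(B+u)|$ decreases with $|u|$. Hence $\gamma>1$ and $\beta>1/6$.

Let $\mathcal L=\rho^{-3}\operatorname{div}(\rho^3\nabla\,\cdot\,)$ and $\langle f\rangle=\int f\rho^3/\int\rho^3$. The two potentials are
$$W_{\rm WS}=\beta R+2(1-\gamma)\frac{\Delta\rho}\rho+\frac{|\nabla\rho|^2}{\rho^2},\qquad W_{\rm LC}=W_{\rm WS}-\gamma\,\mathcal L\log\rho .$$
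We write $W$ for whichever applies.

**Definition 3.1.** Put $\theta=(p+3)/4$. The *continuum spectral clustering coefficient* is $e^\phi$, where the smooth function $\phi$ and the real number $E$ solve
$$\mathcal H\phi:=\mathcal L\phi+\theta|\nabla\phi|^2+W=E .\tag{3.1}$$

### 3.2 The cases $p\ne-3$ and $p=-3$

If $\theta\ne0$, the Hopf–Cole substitution $U=e^{\theta\phi}$ turns (3.1) into
$$(\mathcal L+\theta W)U=\theta E\,U,\qquad U>0 .$$
So $U$ is the ground state of $-\mathcal L-\theta W$, and $e^\phi=U^{4/(p+3)}$. If $\theta=0$, then (3.1) is a Poisson equation, which is solvable exactly when $E=\langle W\rangle$.

In both cases a solution exists, $E$ is unique, and $\phi$ is unique up to an additive constant. It is constant if and only if $W$ is. Averaging (3.1) gives
$$E=\langle W\rangle+\theta\langle|\nabla\phi|^2\rangle .\tag{3.2}$$
Integration by parts gives $\langle W\rangle=6\beta\,\mathcal G/\int\rho^3$, with $\mathcal G$ as in (2.2).

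### 3.3 Uniform sampling

If $\rho$ is constant, then $W=\beta R$ for both tensors. For $p\neq-3$, the number $E/\beta$ is then the eigenvalue of
$$\frac4{(p+3)\beta}\,\Delta+R$$
that has a positive eigenfunction. Three exponents are of particular interest.

- At $p=-3-1/\beta$, the operator is $-4\Delta+R$. Thus $E/\beta$ is Perelman's $\lambda$-functional [14].
- At $p=-3-\frac{m-2}{(m-1)\beta}$, for $m\ge3$, the operator is the conformal Laplacian. Thus $E$ has the sign of the Yamabe constant.
- At $p=-3$, we have $-\Delta\phi=\beta(R-\langle R\rangle)$, and $E/\beta$ is the mean scalar curvature.

## 4 Existence, uniqueness and convergence

**Theorem 4.1.** *Fix $p\in\mathbb R$ and either normalization, and let $(\phi,E)$ solve (3.1). Suppose that $r\to0$ and $nr^{m+2}/\log n\to\infty$, and put*
$$\delta=r+\sqrt{\frac{\log n}{nr^{m+2}}}.$$
*Then the following hold with high probability.*

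1. *Up to scaling, (2.1) has exactly one nonzero solution $\mathbf x\ge0$ with $\lambda>0$, and this solution is positive.*
2. *With a suitable scaling, $\max_i|\log x_i-\phi(X_i)|=O(\delta)$.*
3. *The eigenvalue satisfies $\lambda=c_*\big(1+\frac\sigma2r^2E\big)+O(r^2\delta)$.*
4. *Its distance from the transitivity is*
$$\lambda-\widehat C=\frac{c_*\sigma}8(p+3)\,r^2\langle|\nabla\phi|^2\rangle+O(r^2\delta).$$

In particular, if $W$ is not constant, then whp the eigenvalue exceeds the transitivity when $p>-3$ and is smaller than it when $p<-3$.

The hypothesis says that $\varepsilon=o(r)$, and we have $\delta=r+\varepsilon/r$. Subsections 4.1 and 4.2 need only $r,\varepsilon\to0$. In subsection 4.3 we construct an approximate eigenvector, and in subsection 4.4 we show that the true eigenvector is close to it.

### 4.1 The Perron vector

Chernoff's bound, applied to balls centred on an $r/8$-net, shows that whp
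$$\text{every ball of radius between $r/4$ and $r$ contains $\asymp K$ nodes.}\tag{4.1}$$
On this event the graph is connected, every edge lies in $\asymp K$ triangles, and $t_i\asymp N_i\asymp K^2$.

**Lemma 4.1.** *For large $n$, (4.1) implies part 1 of Theorem 4.1.*

*Proof.* For $s>0$, Brouwer's theorem gives a positive vector in the unit simplex with $T_p(\mathbf x)+s\mathbf 1=\lambda_s\mathbf x$. The equation at its smallest entry shows that $\lambda_s\ge\min_ic_i>0$. Taking a subsequential limit as $s\to0$ gives a solution of (2.1) with $\lambda>0$.

Suppose that such a solution has a zero entry. Every triangle containing a zero entry contains a second one, so a clique containing a zero has at most one nonzero entry. The nodes in a ball of radius $r/2$ form a clique. Two such balls whose centres are within $r/4$ share at least three nodes. Since $\mathcal X$ is connected, every such ball contains at most one nonzero entry. Every edge lies in one of these balls, so the support of $\mathbf x$ contains no edge. Then $T_p(\mathbf x)$ vanishes on the support, which contradicts $\lambda>0$.

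Given two positive eigenvectors, scale them so that $\mathbf x'\le\mathbf x$, with equality at some node. The equation at that node gives $\lambda'\le\lambda$, and by symmetry $\lambda'=\lambda$. Since $\mu_p$ is strictly increasing in positive arguments, equality at a node forces equality on all of its triangles. Hence $\mathbf x'=\mathbf x$. ∎

### 4.2 Expansion of the operator

For $o,y,z\in\mathcal X$, let $\tau(o,y,z)$ indicate that the three points are pairwise within distance $r$. Let $\omega(o,y,z)$ indicate that $o$ is within $r$ of both other points in case (WS), and that $y$ is within $r$ of both other points in case (LC). For a fixed smooth function $\varphi$, put
$$\Phi(o,y,z)=\mu_p\big(e^{\varphi(y)-\varphi(o)},e^{\varphi(z)-\varphi(o)}\big).$$

**Lemma 4.2.** *Uniformly in $o$,*
$$\frac{\iint\tau\Phi\,d\nu(y)\,d\nu(z)}{\iint\omega\,d\nu(y)\,d\nu(z)}=c_*\Big(1+\frac\sigma2r^2\,\mathcal H\varphi(o)+O(r^3)\Big).$$

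*Proof.* The set $\Omega$ is invariant under orthogonal maps applied to both variables, under exchange of $u$ and $v$, and under $(u,v)\mapsto(u,u-v)$. For a uniform point of $\Omega$, therefore, each of $u$, $v$ and $u-v$ has mean zero and covariance $\sigma I$. It follows that $u$ and $v$ have cross-covariance $\frac\sigma2I$, and that $u+v$ has covariance $3\sigma I$.

Write $y=\exp_o(ru)$ and $z=\exp_o(rv)$. We use the standard expansions
$$d\mathrm{vol}(y)=r^m\Big(1-\frac{r^2}6\operatorname{Ric}(u,u)+O(r^3)\Big)du,$$
$$r^{-2}\operatorname{dist}(y,z)^2=|u-v|^2-\frac{r^2}3\langle J_uv,v\rangle+O(r^3).$$
Here the Jacobi operator $J_u$ is symmetric, with $J_uu=0$ and trace $\operatorname{Ric}(u,u)$.

The second expansion moves the face $|u-v|=1$ of $\Omega$ outwards by $\frac{r^2}6\langle J_uv,v\rangle$. The faces meet transversally, so the first variation of volume is accurate to $O(r^3)$. To evaluate it, fix $u$ and apply the divergence theorem to the field $v\mapsto J_uv$ on the lens $B\cap(B+u)$. On both caps of the lens, the normal component is $\langle J_uv,v\rangle$. The map $v\mapsto u-v$ exchanges the caps and preserves this quantity. Each cap therefore carries flux $\frac12\operatorname{Ric}(u,u)|B\cap(B+u)|$.

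Integrating over $u$ gives a relative gain in volume of $\sigma Rr^2/12$. The two volume elements give a relative loss of $\sigma Rr^2/3$. Expanding $\rho(y)\rho(z)$ as well, we obtain
$$\iint\tau\,d\nu\,d\nu=|\Omega|r^{2m}\rho^2\Big[1+\sigma r^2\Big(\frac{\Delta\rho}\rho+\frac{|\nabla\rho|^2}{2\rho^2}-\frac R4\Big)+O(r^3)\Big].$$
Similarly,
$$\nu(B(o,r))=|B|r^m\rho\Big[1+\gamma\sigma r^2\Big(\frac{\Delta\rho}{2\rho}-\frac R6\Big)+O(r^3)\Big].$$
In case (WS), the denominator is the square of this expression. In case (LC), it is $\int_{B(o,r)}\nu(B(y,r))\,d\nu(y)$, which equals that square multiplied by
$$1+\frac{\gamma\sigma}2r^2\Big(\frac{\Delta\rho}\rho+\frac{2|\nabla\rho|^2}{\rho^2}\Big)+O(r^3)=1+\frac{\gamma\sigma}2r^2\mathcal L\log\rho+O(r^3).$$
This proves the lemma for $\varphi=0$.

For general $\varphi$, we use
$$\mu_p(e^a,e^b)=1+\frac{a+b}2+\frac{(a+b)^2}8+\frac{p(a-b)^2}8+O(|a|^3+|b|^3).$$
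Up to $O(r^3)$, the three nonconstant terms make the relative contributions
$$\frac\sigma2r^2\big(\Delta\varphi+3\nabla\log\rho\cdot\nabla\varphi\big),\qquad \frac{3\sigma}8r^2|\nabla\varphi|^2,\qquad \frac{p\sigma}8r^2|\nabla\varphi|^2 .$$
Their sum is $\frac\sigma2r^2(\mathcal L\varphi+\theta|\nabla\varphi|^2)$. ∎

Thus the critical exponent comes from the ratio $3$ between the covariances of $u+v$ and $u-v$, which is the same in every dimension.

We now turn to the random part. Let $\nu_n$ be the empirical measure of the sample, let $\mathbb G=\nu_n-\nu$, and put
$$w(y,z)=r^{-m}\big(1+\operatorname{dist}(y,z)/r\big)^{-m-1}.$$
Then $w\le r^{-m}$ and $\int w(y,z)\,d\nu(z)\le C$.

**Lemma 4.3.** *Let $H$ and $F$ be deterministic kernels, possibly depending on $n$, with $|H(o,z)|\le Cw(o,z)$ and $|F(o,y,z)|\le Cw(o,y)w(y,z)$. Then whp, at every sample point $o=X_i$,*
$$\int H\,d\mathbb G(z)=O(\varepsilon),\qquad \iint F\,d\mathbb G(y)\,d\mathbb G(z)=O(\varepsilon^2).$$

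*Proof.* First let $o$ be fixed. The kernel $H$ is $O(r^{-m})$ and has second moment $O(r^{-m})$. Bernstein's inequality gives the first bound with failure probability at most $n^{-8}$. In particular, we may assume that $\int w(o,y)\,d\nu_n(y)=O(1)$.

The double integral equals $n^{-2}\sum_{j,k}\bar F(X_j,X_k)$, where $\bar F$ is $F$ centred in both variables. Since $|\bar F(y,z)|\le Cr^{-m}(1+w(o,y))$, the terms with $j=k$ contribute $O(1/K)=O(\varepsilon^2)$.

For the remaining terms we use the decoupling inequality of [7]. It states that, for an independent copy $(X_k')$ of the sample, a universal constant $C$ and all $t>0$,
$$\mathbb P\Big(\Big|\sum_{j\ne k}\bar F(X_j,X_k)\Big|\ge t\Big)\le C\,\mathbb P\Big(C\Big|\sum_{j\ne k}\bar F(X_j,X'_k)\Big|\ge t\Big).$$
Restoring the diagonal terms as above, it suffices to bound $\int f\,d\mathbb G$, where $f(y)=\int F\,d\mathbb G'(z)$ and $\mathbb G'$ is formed from the copy.

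For each $y$, the first bound gives $|f(y)|\le C\varepsilon w(o,y)$ except with probability $n^{-8}$. Let $Z$ be the set of $y$ where this fails. By Fubini's theorem and Markov's inequality, $\nu(Z)\le n^{-4}$ except with probability $n^{-4}$. In that case $Z$ contains no $X_j$, except with probability $n^{-3}$. It also contributes only $O(n^{-2})$ to $\int f\,d\nu$, because $|f|\le Cr^{-2m}\le Cn^2$. Applying the first bound to $f\mathbf 1_{Z^c}/\varepsilon$, conditionally on the copy, gives $O(\varepsilon^2)$. The total failure probability is $O(n^{-3})$.

Finally, condition on $X_i=o$ and apply these bounds to the other $n-1$ points. The assumptions on $H$ and $F$ show that including $X_i$ changes each integral by $O(1/K)$. A union bound over $i$ completes the proof. ∎

For a radial function $a$ on $\mathbb R^m$, also viewed as a function of the radius, write
$$a_r(o,z)=r^{-m}\,a\big(\operatorname{dist}(o,z)/r\big)/\rho(z).$$
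Define the probability densities $\eta=\mathbf 1_B/|B|$ and $\kappa(u)=\mathbf 1_B(u)\,|B\cap(B+u)|/|\Omega|$. Put
$$g=\begin{cases}2\kappa-2\eta&\text{in case (WS)},\\ 2\kappa-\eta-\eta*\eta&\text{in case (LC)},\end{cases}\qquad\quad \xi_i=\int g_r(X_i,z)\,d\mathbb G(z).$$
By Lemma 4.3, $\xi_i=O(\varepsilon)$ whp.

**Lemma 4.4.** *Fix a smooth $\varphi$, and let $e^\varphi$ also denote its vector of values at the sample points. Then whp, for all $i$,*
$$\frac{T_p(e^\varphi)_i}{e^{\varphi(X_i)}}=c_*\Big(1+\frac\sigma2r^2\mathcal H\varphi(X_i)+\xi_i+O(r^3+r\varepsilon+\varepsilon^2)\Big).$$

*Proof.* Put $o=X_i$. The left side is the ratio in Lemma 4.2 with $\nu$ replaced by $\nu_n$, apart from terms with repeated indices. These cause a relative error $O(1/K)$.

Expand $\nu_n=\nu+\mathbb G$ in the numerator and the denominator. By Lemma 4.3, the terms quadratic in $\mathbb G$ have relative size $O(\varepsilon^2)$. For the linear terms, note that $\Phi=1+O(r)$ on the support of $\tau$, and that for $z=\exp_o(rv)$ with $|v|\le2$,
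$$\nu\big(B(o,r)\cap B(z,r)\big)=\rho(o)r^m\big(|B\cap(B+v)|+O(r)\big).\tag{4.2}$$
After division by the leading terms, the linear terms therefore have kernels $2\kappa_r+O(r)w$ in the numerator and $(2\kappa-g)_r+O(r)w$ in the denominator. Lemmas 4.2 and 4.3 now give the result. ∎

Taking $\varphi=0$ yields the expansion of the static coefficient:
$$c_i=c_*\Big(1+\frac\sigma2r^2W(X_i)+\xi_i+O(r^3+r\varepsilon+\varepsilon^2)\Big).\tag{4.3}$$

### 4.3 An approximate eigenvector

For the rest of section 4 we assume that $\varepsilon=o(r)$. The noise $\xi_i$ may still be much larger than $r^2$, so we need to cancel it. This is possible because $g$ is radial and $\int g=0$, which reflects the invariance of $c_i$, to leading order, under a uniform change of density.

**Lemma 4.5.** *There is a bounded radial function $h$, decaying faster than any power, such that $h-\kappa*h=g$. Uniformly in $o$ and $z$,*
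$$\int\kappa_r(o,y)h_r(y,z)\,d\nu(y)=(\kappa*h)_r(o,z)+O(r)\,w(o,z).\tag{4.4}$$

*Proof.* The Fourier transforms $\hat g(\zeta)$ and $1-\hat\kappa(\zeta)$ are entire functions of $|\zeta|^2$. Both vanish at the origin, and $1-\hat\kappa=\frac\sigma2|\zeta|^2+O(|\zeta|^4)$. Away from the origin, $1-\hat\kappa$ is bounded below and has bounded derivatives. All derivatives of $\hat g$ lie in $L^2$. Hence $\hat h=\hat g/(1-\hat\kappa)$ is smooth, with all derivatives in $L^2$.

It follows that $|u|^Nh\in L^2$ for every $N$. The identity $h=g+\kappa*h$ and the Cauchy–Schwarz inequality then give rapid pointwise decay. Since $\kappa$ has compact support and bounded variation, $\kappa*h$ is Lipschitz, with rapidly decaying local Lipschitz constant. Also, $g$ is a compactly supported Lipschitz function plus a multiple of $\mathbf 1_B$. So $h$ is a multiple of $\mathbf 1_B$ plus a function with rapidly decaying local Lipschitz constant.

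If $\operatorname{dist}(o,z)>\sqrt r$, rapid decay makes both the integral and the main term in (4.4) of size $O(r)w$. Otherwise, write $y=\exp_o(ru)$ and $z=\exp_o(rv)$, with $|u|\le1$ and $|v|\le r^{-1/2}$. Then
$$\kappa_r(o,y)\,d\nu(y)=(1+O(r^2))\kappa(u)\,du,$$
$$\operatorname{dist}(y,z)/r=|u-v|+O\big(r^2(1+|v|)^3\big).$$
Replacing the distance by $|u-v|$ in the Lipschitz part of $h$ costs $O(r^2)w$. The indicator part matters only for $|v|\le3$. There it changes on a shell of volume $O(r^2)$, which also costs $O(r^2)w$. ∎

Define the corrector and the trial vector by
$$\psi(y)=\int h_r(y,z)\,d\mathbb G(z),\qquad \psi_i=\psi(X_i),\qquad \tilde x_i=e^{\phi(X_i)+\psi_i}.$$
By Lemma 4.3, $\psi_i=O(\varepsilon)$ whp. We also need the stochastic matrix $P_{ij}=\sum_k\tau_{ijk}/t_i$. It is reversible with respect to the probability vector $\pi_i\propto t_i$.

**Lemma 4.6.** *With high probability, for all $i$,*
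$$\psi_i-(P\psi)_i=\xi_i+O(r\varepsilon),\tag{4.5}$$
$$T_p(\tilde{\mathbf x})_i/\tilde x_i=c_*\Big(1+\frac\sigma2r^2E\Big)+O(r^2\delta).\tag{4.6}$$

*Proof.* Chernoff's bound shows that, whp, the number of common neighbours of every adjacent pair equals its conditional mean up to a factor $1+O(\varepsilon)$. By (4.2), it follows that $P_{ij}=n^{-1}\kappa_r(X_i,X_j)(1+O(r))$ for $j\ne i$. With $o=X_i$, we thus have
$$(P\psi)_i=\int\kappa_r(o,y)\psi(y)\,d\nu(y)+\iint\kappa_r(o,y)h_r(y,z)\,d\mathbb G(y)\,d\mathbb G(z)+O(r\varepsilon).$$
By Lemma 4.3, the double integral is $O(\varepsilon^2)$. By (4.4) and Lemma 4.3, the first integral is
$$\int(h-g)_r(o,z)\,d\mathbb G(z)+O(r\varepsilon)=\psi_i-\xi_i+O(r\varepsilon).$$
This proves (4.5).

For $a,b=O(r)$ and $a',b'=O(\varepsilon)$, Taylor expansion gives
$$\mu_p(e^{a+a'},e^{b+b'})=\mu_p(e^a,e^b)\Big(1+\frac{a'+b'}2+O(r\varepsilon)\Big).$$
Consequently,
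$$\frac{T_p(\tilde{\mathbf x})_i}{\tilde x_i}=\frac{T_p(e^\phi)_i}{e^{\phi(X_i)}}\big(1+(P\psi)_i-\psi_i+O(r\varepsilon)\big).$$
Insert Lemma 4.4, with $\mathcal H\phi=E$, and use (4.5). The terms $\xi_i$ cancel, and the remaining error is $O(r^3+r\varepsilon)=O(r^2\delta)$. ∎

### 4.4 Stability

We next show that small perturbations of $P$ spread over the network in $O(r^{-2})$ steps, with no logarithmic loss.

**Lemma 4.7.** *Assume (4.1), and let $Q$ be a stochastic matrix with $Q_{ij}=P_{ij}(1+O(r))$. There is an auxiliary random integer $S\ge1$ with $\mathbb ES=O(r^{-2})$ such that $\mathbb E\,Q^S(i,I)\ge c$ for every node $i$ and every set $I$ with $\pi(I)\ge1/2$.*

*Proof.* We have $\pi_i\asymp1/n$, and $P_{ij}\asymp1/K$ on edges. So the Dirichlet form of $P$ satisfies
$$\mathcal E(F)\asymp\frac1{nK}\sum_{i,j}A_{ij}(F_i-F_j)^2 .$$

Extend a vector $F$ to $\mathcal X$ by $\tilde F(o)=\sum_jb_j(o)F_j$, where the weights $b_j(o)$ sum to one and are proportional to $(1/2-\operatorname{dist}(o,X_j)/r)_+$. By (4.1), $b_j\le C/K$ and $|\nabla b_j|\le C/(Kr)$. Let $V_o$ be the clique of nodes within $r/2$ of $o$, and let $D(o)=K^{-2}\sum_{i,j\in V_o}(F_i-F_j)^2$. Then
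$$r^2|\nabla\tilde F(o)|^2+\frac1K\sum_{j\in V_o}\big(F_j-\tilde F(o)\big)^2\le CD(o),\qquad \int D\le C\mathcal E(F).$$
Taking norms of vectors with respect to $\pi$, we deduce that
$$\|\nabla\tilde F\|_2^2\le Cr^{-2}\mathcal E(F),\qquad \|F\|_2^2\le C\|\tilde F\|_2^2+C\mathcal E(F),\qquad \|\tilde F\|_1\le C\|F\|_1 .$$

On the closed manifold $\mathcal X$ we have the Poincaré inequality and the Nash inequality $\|f\|_2^2\le s\|\nabla f\|_2^2+Cs^{-m/2}\|f\|_1^2$ for $0<s\le1$. Applied to $\tilde F$, they give
$$\operatorname{Var}_\pi F\le Cr^{-2}\mathcal E(F),\tag{4.7}$$
$$\|F\|_2^2\le C_1sr^{-2}\mathcal E(F)+C_1s^{-m/2}\|F\|_1^2\qquad(r^2\le s\le1).\tag{4.8}$$

Let $F_t$ be the density with respect to $\pi$ of row $i$ of $Pe^{t(P-I)}$, and let $Y(t)=\|F_t\|_2^2$. Then $\|F_t\|_1=1$ and $Y'=-2\mathcal E(F_t)$. After enlarging $C_1$, we also have $Y(0)\le2C_1r^{-m}$.

While $Y\ge2C_1$, we may take $s=(2C_1/Y)^{2/m}$ in (4.8). This gives $Y'\le-cr^2Y^{1+2/m}$, so $Y\le2C_1$ after time $O(r^{-2})$. By (4.7), a further time $O(r^{-2})$ brings the variance $Y-1$ below $1/4$. At the resulting time $t_*=O(r^{-2})$, which we may take to be independent of $i$, the total variation distance from $\pi$ is at most $1/4$. With $S=1+\mathrm{Poisson}(t_*)$, we obtain $\mathbb E\,P^S(i,I)\ge1/4$.

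To pass from $P$ to $Q$, observe that, with sums over the neighbours of $i$,
$$\sum_j\frac{P_{ij}^2}{Q_{ij}}=1+\sum_j\frac{(P_{ij}-Q_{ij})^2}{Q_{ij}}\le1+Cr^2 .$$
The Cauchy–Schwarz inequality over paths and over $S$ now gives
$$\frac1{16}\le\mathbb E(1+Cr^2)^S\cdot\mathbb E\,Q^S(i,I).$$
The first factor on the right is bounded because $t_*=O(r^{-2})$. ∎

*Proof of Theorem 4.1.* Part 1 is Lemma 4.1. Put $f_i=x_i/\tilde x_i$. Evaluating (2.1) at a maximum and at a minimum of $f$ shows that $\lambda$ lies between the extreme values of $T_p(\tilde{\mathbf x})_i/\tilde x_i$. Part 3 follows from (4.6).

For part 2, define
$$s_{jk}=\frac{\tilde x_j^p}{\tilde x_j^p+\tilde x_k^p},\qquad Q_{ij}=\frac{2\sum_k\tau_{ijk}\,s_{jk}\,\mu_p(\tilde x_j,\tilde x_k)}{N_i\,T_p(\tilde{\mathbf x})_i}.$$
The matrix $Q$ is stochastic because $s_{jk}+s_{kj}=1$. Neighbouring entries of $\tilde{\mathbf x}$ have ratio $1+O(r)$, so $Q_{ij}=P_{ij}(1+O(r))$. Moreover,
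$$\mu_p(x_j,x_k)=\mu_p(\tilde x_j,\tilde x_k)\,\big(s_{jk}f_j^p+s_{kj}f_k^p\big)^{1/p},$$
where the last factor is the geometric mean if $p=0$.

Let $q=\max\{1,|p|\}$. We apply the power mean inequality first within each triangle and then to the average over triangles. With powers of vectors taken entrywise, this gives
$$(Qf^{-q})_i^{-1/q}\le\frac{T_p(\mathbf x)_i}{T_p(\tilde{\mathbf x})_i}\le(Qf^{q})_i^{1/q}.$$
By (4.6) and part 3, the middle term is $f_i(1+O(r^2\delta))$. Hence both $F=f^q$ and $F=f^{-q}$ satisfy
$$F\le QF+Cr^2\delta M\mathbf 1,\qquad M=\max_iF_i .\tag{4.9}$$

Scale $\mathbf x$ so that $1$ is a median of $f$ under $\pi$. For either choice of $F$, we then have $M\ge1$ and $\pi\{F\le1\}\ge1/2$. Iterate (4.9) $S$ times and evaluate at a maximizer of $F$. Lemma 4.7 gives
$$M\le c+(1-c)M+C\delta M,$$
so $M\le1+O(\delta)$. Applying this to both choices of $F$ shows that $|\log f_i|=O(\delta)$. Since $\psi_i=O(\varepsilon)$, part 2 follows.

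For part 4, stationarity of $\pi$ and (4.5) give $\sum_i\pi_i\xi_i=O(r\varepsilon)$. Also, $\pi_i$ is proportional to $\rho(X_i)^2(1+O(r))$, so Hoeffding's inequality gives $\sum_i\pi_iW(X_i)=\langle W\rangle+O(r)$ whp. Inserting (4.3) into the identity $1/\widehat C=\sum_i\pi_i/c_i$ yields
$$\widehat C=c_*\Big(1+\frac\sigma2r^2\langle W\rangle\Big)+O(r^2\delta).$$
Subtract this from part 3 and use (3.2). ∎

## 5 Example networks with theoretical comparison

### 5.1 Two-dimensional tori

For $m=2$, the lens area at separation $s$ is $2\arccos(s/2)-\frac s2\sqrt{4-s^2}$. Integration gives
$$c_*=1-\frac{3\sqrt3}{4\pi},\qquad \sigma=\frac{8\pi-9\sqrt3}{6(4\pi-3\sqrt3)},\qquad 2\beta=\frac{3\sqrt3}{8\pi-9\sqrt3}\approx0.544 .$$

Sample uniformly from a Riemannian two-torus, and take $p=-3$. By uniformization, the metric is $e^{2a}$ times a flat metric, and then $R=-2\Delta a$. So (3.1) is solved by $\phi=2\beta a$ and $E=0$. Under the hypotheses of Theorem 4.1, the numbers $x_i^{1/\beta}$ therefore recover the conformal factor $e^{2a}$ at every node, up to a common scale, from the unweighted graph alone.

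On a torus of revolution we may take $e^a$ to be the distance $\varrho$ from the axis. Whp, uniformly over the nodes,
$$c_i=c_*+o(1),\qquad x_i\propto\varrho(X_i)^{2\beta}\big(1+O(\delta)\big).$$

### 5.2 Static and spectral rankings

We return to a general manifold. Suppose that $K/\log^2n\to\infty$ and $nr^{m+4}\to0$. Then (4.3) gives
$$\sqrt K\,(c_i/c_*-1)=\sqrt K\,\xi_i+o(1)$$
whp.

Condition on distinct values of $X_1$ and $X_2$. Up to a negligible term, $\sqrt K(\xi_1,\xi_2)$ is a sum of independent centred vectors of size $O(K^{-1/2})$. The kernels $g_r(X_1,\cdot)$ and $g_r(X_2,\cdot)$ eventually have disjoint supports. The Lindeberg central limit theorem therefore gives, jointly with $(X_1,X_2)$,
$$\sqrt K\,(c_i/c_*-1)\ \Longrightarrow\ \|g\|_2\,\rho(X_i)^{-1/2}Z_i,\qquad i=1,2,\tag{5.1}$$
where $Z_1,Z_2$ are independent standard normal variables, independent of the positions. The limit is nondegenerate, because $\int u_1^2g\le2\sigma(1-\gamma)<0$.

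**Proposition 5.1.** *Assume the hypotheses of Theorem 4.1. Suppose also that $nr^{m+4}\to0$ and that all level sets of $\phi$ have measure zero. Then*
$$\mathbb P\big[(x_1-x_2)(\phi(X_1)-\phi(X_2))>0\big]\to1,\qquad \mathbb P\big[(x_1-x_2)(c_1-c_2)>0\big]\to\tfrac12 .$$

*Proof.* The first limit follows from part 2 of Theorem 4.1. The assumptions imply that $K\ge r^{-2}\ge n^{2/(m+4)}$ eventually, so (5.1) applies. It shows that the sign of $c_1-c_2$ is asymptotically uniform and independent of $(X_1,X_2)$. This gives the second limit. ∎

For instance, the proposition applies with $p=-3$ to the usual ring-shaped torus of revolution.

### 5.3 The sampling condition

**Proposition 5.2.** *Sample uniformly from a flat torus of dimension $m$, so that $E=0$, and let $p\ge0$. If $K/\log^2n\to\infty$ and $nr^{m+2}=O(1)$, then whp*
$$\lambda\ge c_*+c/K\ge c_*+c'r^2$$
*for some constants $c,c'>0$. Thus the expansion $\lambda=c_*(1+\frac\sigma2r^2E)+o(r^2)$ fails.*

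*Proof.* Let $\mathbf x$ be the positive eigenvector from Lemma 4.1. The three cyclic ratios $\sqrt{x_jx_k}/x_i$ on a triangle have product one. For any $\mathbf y>0$, the arithmetic–geometric mean inequality and $\mu_0\le\mu_p$ therefore give
$$\sum_{i,j,k}\tau_{ijk}y_iy_jy_k\le\sum_iy_i^3\sum_{j,k}\tau_{ijk}\frac{\sqrt{x_jx_k}}{x_i}\le\lambda\sum_iN_iy_i^3 .$$

Take $y_i=1+e_i/9$, where $e_i=c_i-c_*\in[-1,1]$. Then $e_iy_i^3\ge e_i+\frac29e_i^2$, and
$$\frac{y_i^3+y_j^3+y_k^3}3-y_iy_jy_k\le\frac{e_i^2+e_j^2+e_k^2}{27}.$$
Using $t_i=N_i(c_*+e_i)\le N_i$, we obtain
$$(\lambda-c_*)\sum_iN_iy_i^3\ge\sum_iN_ie_i+\frac19\sum_iN_ie_i^2 .\tag{5.2}$$

By (5.1) and Chebyshev's inequality, whp a fixed positive fraction of the nodes have $|e_i|\ge K^{-1/2}$. Hence $\sum_iN_ie_i^2\ge cnK$.

The sum $\sum_iN_ie_i$ equals the sum of $\tau_{ijk}-c_*A_{ij}A_{ik}$ over distinct $i,j,k$. On a flat torus, each summand has mean zero conditionally on any one of its three points. Only pairs of triples that share at least two points contribute to the variance, which is therefore
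$$O(n^4r^{3m}+n^3r^{2m})=O(nK^3).$$
Since $K=o(n)$, the sum is $o(nK)$ whp. Finally, $\sum_iN_iy_i^3=O(nK^2)$, and (5.2) gives the result. ∎

## 6 Conclusion

On sufficiently well sampled geometric networks over closed manifolds, the spectral Watts–Strogatz and local closure coefficients have an explicit continuum limit for every real $p$. They turn a vanishing perturbation of the static coefficients into a profile determined by curvature and density. The exponent acts as a coupling constant that changes sign at $p=-3$, whatever the dimension.

Several questions remain open. Proposition 5.2 concerns the eigenvalue, and we do not know whether the eigenvector converges on sparser graphs. A boundary perturbs the static coefficient at order one and will require a different analysis. It would also be natural to treat the mixtures of first and second order terms from [3], and to test how well the limit describes networks of moderate size.
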